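# Replacing censored matches when estimating a marginal hazard ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The propensity score matching estimator of a marginal hazard ratio keeps a match after it has been censored, and it is generally inconsistent when censoring depends on prognostic covariates. We ask whether censored matches can be replaced while the number of matches stays fixed, and at what cost. We give a replacement rule whose match counts have an exact law. With $M$ matches on each side, the resulting estimator is root-$n$ normal under covariate-dependent censoring. Its variance has a closed form and is at most $1+1/(2M)$ times the nonparametric efficiency bound given the matching scores. We also allow for estimated scores and give a variance estimator that cannot be negative.

## 1 Introduction

In an observational survival study, a potential event time can be missing for two reasons. The patient may have received the other treatment, or may have left the study. Wang et al. (2019) address the first by propensity score matching (PSM) with replacement and a fixed number of matches. Extending Abadie and Imbens (2006, 2016), they obtain the limiting distribution of the matched estimator of the marginal hazard ratio. Their imputation copies the whole history of a match, censoring included, so they need censoring to be marginally independent of survival. This assumption is doubtful when the covariates that drive treatment also drive dropout.

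The usual remedies estimate conditional distributions. They include inverse probability of censoring weighting (Robins and Finkelstein, 2000), its doubly robust extensions (Luo et al., 2023; Westling et al., 2024), and smoothing over growing neighborhoods of a covariate or of two risk scores (Akritas, 1994; Zeng, 2004).

A second line of work lets similar patients stand in for a censored one. Efron (1967) redistributes the weight of a censored unit over the whole risk set, and Malani (1995) uses disease markers to direct the redistribution. Closest to this article, Hsu et al. (2006) and Hsu and Taylor (2009) impute each censored time from a nearest neighbor risk set defined by two scores. We know of no limiting distribution for these methods when the scores are continuous and the number of neighbors is fixed. Recent results on the bias and efficiency of matching concern uncensored outcomes (Holzmann and Meister, 2024; Viel et al., 2025; Hui and Chan, 2026). The obstacle under censoring is that a replacement can itself be censored. Weights then merge repeatedly in continuous time, while failures remove some of them and change who is adjacent to whom.

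This article gives a replacement rule for which that process can be solved. We first show that, in a homogeneous population, the $2M$ match counts of a unit are independent geometric variables. Their mean is the inverse probability of being under observation, and their law does not depend on the failure distribution. We then derive the limiting distribution of the hazard ratio estimator. Its variance has the Abadie–Imbens form, with the probability of being under observation in place of the propensity score. The estimator uses no bandwidth, outcome model or estimated censoring probability. When the known scores are the indices of a logistic treatment model and a Cox censoring model, survival need not even be continuous in the scores.

Section 2 gives the model and Section 3 constructs the estimator. Section 4 states the main results, Section 5 treats variance estimation, and Section 6 discusses limitations. All proofs are in the appendix.

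## 2 Notation, Model, and Assumptions

### 2.1 Potential outcomes and the marginal model

Let $T^{(\omega)}>0$ be the potential event time under treatment $\omega\in\{0,1\}$, with survival function $S_\omega=1-F_\omega$. Follow-up ends at $\tau$, and $S_0(\tau)<1$. We adopt the causal proportional hazards model of Wang et al. (2019),
$$
S_\omega(t)=\exp\{-e^{\beta_0\omega}\Lambda_0(t)\},\qquad 0\le t\le\tau. \tag{1}
$$

### 2.2 Observed data and matching scores

We observe independent copies $O_1,\dots,O_n$ of $O=(X,W,U,\Delta)$. Here $X$ contains the covariates, $W$ is the treatment, $C\le\tau$ is the censoring time, $T=T^{(W)}$, $U=\min(T,C)$ and $\Delta=I(T\le C)$. Put $N(t)=I(U\le t,\Delta=1)$ and $Y(t)=I(U\ge t)$.

Matching uses a vector of scores $Z=z(X)\in[0,1]^d$. Let $S_\omega(t\mid z)$, $F_\omega(t\mid z)$ and $\Lambda_\omega(t\mid z)$ be the survival, distribution and cumulative hazard functions of $T^{(\omega)}$ given $Z=z$. The probability of being under observation in arm $\omega$ is
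$$
\pi_\omega(t\mid z)=P(W=\omega,\ C\ge t\mid Z=z).
$$
Write $\|f\|_\infty$ for the supremum norm on $[0,\tau]$, and $\|f\|_v=|f(0)|+\int_0^\tau|df|$.

**Assumption 1 (Ignorability).** For each $\omega$, $T^{(\omega)}$ is independent of $W$ given $Z$, and of $C$ given $Z$ and $W=\omega$.

**Assumption 2 (Positivity).** The functions $S_\omega(\cdot\mid z)$ and $\pi_\omega(\cdot\mid z)$ are continuous on $[0,\tau]$ and bounded below by a constant $\epsilon>0$.

**Assumption 3 (Smoothness).** For some $\kappa<\infty$, $\alpha\in[0,1]$ and $\gamma\in(0,1]$, and all values $z,z'$ of $Z$,
$$
\|S_\omega(\cdot\mid z)-S_\omega(\cdot\mid z')\|_\infty\le \kappa|z-z'|^\alpha,\qquad
\|\pi_\omega(\cdot\mid z)-\pi_\omega(\cdot\mid z')\|_v\le \kappa|z-z'|^\gamma .
$$
Either $\alpha+\gamma>d/2$ or $\gamma\ge d/2$.

The distribution of $Z$ is unrestricted. The threshold $d/2$ is familiar from estimating a mean with missing data (Robins et al., 2009).

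For the leading example, let $X$ be bounded and of any dimension, and let ignorability hold given $X$. Suppose that treatment follows a logistic model in $X^\top\theta_1$, and that censoring follows a Cox model in $X^\top\theta_2$ with continuous, finite, arm-specific cumulative baseline hazards. Take $Z$ to be the two indices, rescaled. The law of $(W,C)$ given $X$ depends only on $Z$, so Assumption 1 holds. Assumption 3 holds with $d=2$, $\gamma=1$ and $\alpha=0$, and then places no restriction on survival.

## 3 The sliding matching estimator of the marginal hazard ratio

We first arrange the units in a list. If $d=1$, we sort by the score. In general, let $h:[0,1]\to[0,1]^d$ be Hilbert's curve, a surjection that is Hölder continuous with exponent $1/d$ (Sagan, 1994). We sort by $u_i=\min h^{-1}(Z_i)$, breaking ties by the original index, and relabel the units in this order. Sorting along a space-filling curve is borrowed from routing algorithms (Platzman and Bartholdi, 1989). The two ends of the list are joined.

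Every unit $i$ receives $2M$ imputed event times $T^{*(\omega)}_{i,m}$ in each arm, for $m=\pm1,\dots,\pm M$. Each is produced by a *track*. For $m>0$, the track has a *window*, which initially consists of the first $m$ units of arm $\omega$ at or to the right of position $i$. The rightmost member of the window is the current *match*. During follow-up, three rules apply within arm $\omega$.

1. If a member of the window is censored, it is dropped. The next unit at risk to the right of the window joins and becomes the match.
2. If a member other than the match fails, it is dropped. The next unit at risk to the left of the window joins, and the match is unchanged.
3. If the match fails at time $t$, the track stops and $T^{*(\omega)}_{i,m}=t$.

A track that does not stop by $\tau$ is assigned the time $\infty$. For $m<0$, left and right are interchanged. The window always consists of $|m|$ consecutive units at risk, and its purpose is to keep the matches of different tracks apart. When $M=1$, a censored match is simply replaced by the next unit at risk. If a risk set has at most $M$ members, an event of exponentially small probability, the estimator may be defined arbitrarily.

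Let $K_j(t)$ be the number of running tracks whose match just before $t$ is unit $j$, divided by $2M$. Initially $K_j=1+k_j/(2M)$, where $k_j$ counts the units of the other arm matched to $j$. This is the form of the PSM weight. Let $\widehat S_\omega=1-\widehat F_\omega$ be the empirical survival function of the $2Mn$ imputed times in arm $\omega$. The estimator $\widehat\beta$ solves
$$
G_n(\beta)=\sum_{j=1}^n\int_0^\tau K_j(t)\{W_j-\widehat Q(\beta,t)\}\,dN_j(t)=0, \tag{2}
$$
where
$$
\widehat Q(\beta,t)=\frac{\sum_jK_j(t)W_je^{\beta W_j}Y_j(t)}{\sum_jK_j(t)e^{\beta W_j}Y_j(t)}
=\frac{e^\beta\widehat S_1(t-)}{\widehat S_0(t-)+e^\beta\widehat S_1(t-)} .
$$
The computation has three steps.

**Step 1.** Compute the scores and sort the units.

**Step 2.** Pass through the observed times in increasing order, updating the match counts by rules 1–3.

**Step 3.** Fit a Cox model with covariate $W_j$ and time-varying weights $K_j(t)$.

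**Remark 1.** A matched set of fixed size chosen at baseline cannot give an unbiased imputation, even with exact matches. Suppose that a bounded function of a fixed number of independent censored observations has mean $S(t)$ under every law with $S(\tau),P(C=\tau)\ge\epsilon$. Let $C=\tau$ with probability $q$, and let $C$ be uniform on $(0,t/2)$ otherwise. The mean is a polynomial in $q$ that equals $S(t)$ on $[\epsilon,1]$, and hence at $q=0$. At $q=0$ the data do not depend on $S$ beyond $t/2$, a contradiction.

## 4 Main Results

### 4.1 The law of the match counts

Consider a doubly infinite list of independent units satisfying Assumptions 1 and 2, and fix an arm. Unit $j$ has survival function $S_j$ and observation probability $\pi_j$. Given that $j$ is at risk in this arm at time $t\in(0,\tau]$, let $L_j^m(t)$ count the running tracks of type $m$ matched to it just before $t$. Then $K_j(t)$ is the average $\bar L_j(t)$ of these $2M$ counts.

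**Theorem 1.** *Suppose that $\pi_j=\pi$ for all $j$.*

*(a) For every $m$, $E\{L^m_j(t)\}=1/\pi(t)$, however the $S_j$ vary from unit to unit.*

*(b) If the $S_j$ are also equal, then the $2M$ counts $L^m_j(t)$ are independent, and*
$$
P\{L_j^m(t)=k\}=\pi(t)\{1-\pi(t)\}^{k-1},\qquad k\ge1 .
$$

Without censoring, this reduces to the geometric run lengths of the sequential hot deck (Bailar and Bailar, 1978). The theorem shows that the law survives any interleaving of censorings and failures. Part (a) will control the bias, and part (b) will determine the variance.

### 4.2 Asymptotic results with known scores

Let $Q=e^{\beta_0}S_1/(S_0+e^{\beta_0}S_1)$ and $A=\int_0^\tau Q(1-Q)\,d(F_0+F_1)$. The score residual of an uncensored event time $t$ in arm $\omega$ is
$$
g_\omega(t)=I(t\le\tau)\{\omega-Q(t)\}-\int_0^{t\wedge\tau}\{\omega-Q(u)\}e^{\beta_0\omega}\,d\Lambda_0(u). \tag{3}
$$
Define $\mu_\omega(t,z)=E\{g_\omega(T^{(\omega)})\mid T^{(\omega)}>t,Z=z\}$ and $\mu(z)=\mu_0(0,z)+\mu_1(0,z)$.

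**Theorem 2.** *Under model (1) and Assumptions 1–3, for every fixed $M$,*
$$
n^{1/2}(\widehat\beta-\beta_0)\to\mathcal N(0,V_1),\qquad V_1=V_G/A^2,
$$
*in distribution, where*
$$
V_G=\operatorname{var}\{\mu(Z)\}+\sum_{\omega=0}^1E\int_0^\tau\{g_\omega(t)-\mu_\omega(t,Z)\}^2
\left\{\frac{2M+1}{2M\pi_\omega(t\mid Z)}-\frac1{2M}\right\}dF_\omega(t\mid Z). \tag{4}
$$

To interpret (4), put
$$
\varphi=\mu(Z)+\sum_{\omega=0}^1I(W=\omega)\int_0^\tau\frac{g_\omega(t)-\mu_\omega(t,Z)}{\pi_\omega(t\mid Z)}\{dN(t)-Y(t)\,d\Lambda_\omega(t\mid Z)\}.
$$
This is the efficient influence function for $E\{g_0(T^{(0)})+g_1(T^{(1)})\}$ in the nonparametric model for $(Z,W,U,\Delta)$; see Westling et al. (2024). Its variance $V_{\rm eff}$ is (4) with $1/\pi_\omega$ in the last braces. Consequently,
$$
V_G-V_{\rm eff}=\frac1{2M}\sum_{\omega=0}^1E\int_0^\tau(g_\omega-\mu_\omega)^2\,\frac{1-\pi_\omega}{\pi_\omega}\,dF_\omega(t\mid Z)\ \le\ \frac{V_{\rm eff}}{2M}.
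$$
Repeated replacement therefore does not compound the loss. Relative to this bound, efficiency is at least $2/3$ for $M=1$ and $10/11$ for $M=5$, however small $\epsilon$ is.

Without censoring before $\tau$, the factor in (4) is $(2M+1)/(2Mp)-1/(2M)$, where $p$ is the treatment probability. It lies between the factors of Wang et al. (2019) for $M$ and for $2M$ matches. Proposition 1 in the appendix also gives (4) for survival probabilities and restricted means, without model (1).

### 4.3 Asymptotic results with estimated scores

Let $P^\theta$ be a parametric model for treatment and censoring, in which the law of $(X,T^{(0)},T^{(1)})$ does not depend on $\theta$. The scores are $Z_\theta=z(X,\theta)$, and the true value $\theta_0$ is an interior point.

**Assumption 4.**

(i) For $\theta$ near $\theta_0$, Assumptions 1–3 hold for $Z_\theta$ under $P^\theta$, with common constants and $\alpha>0$.

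(ii) The law of $O$ is differentiable in quadratic mean near $\theta_0$. Its likelihood score $\psi_\theta$ is bounded and is continuous at $\theta_0$ in the supremum norm. The information $\mathcal I$ at $\theta_0$ is nonsingular, and $n^{1/2}(\widehat\theta-\theta_0)=\mathcal I^{-1}n^{-1/2}\sum_i\psi_{\theta_0}(O_i)+o_p(1)$.

(iii) When computed from $Z_\theta$ under $P^\theta$, $V_G$ and the covariance matrix of $(\varphi,\psi_\theta)$ are continuous at $\theta_0$.

Following Andreou and Werker (2012) and Abadie and Imbens (2016), we round each coordinate of $\widehat\theta$ to the nearest multiple of $an^{-1/2}$, for a fixed $a>0$. Call the result $\bar\theta$, and let $c=E(\varphi\psi_{\theta_0})$.

**Theorem 3.** *Under model (1) and Assumption 4, the estimator that matches on $Z_{\bar\theta}$ satisfies*
$$
n^{1/2}(\widehat\beta-\beta_0)-A^{-1}c^\top n^{1/2}(\widehat\theta-\bar\theta)\to\mathcal N(0,V_2),\qquad V_2=\frac{V_G-c^\top\mathcal I^{-1}c}{A^2},
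$$
*in distribution. The rounding term is at most $a\|c\|_1/(2A)$ in absolute value.*

The rounding term can be made as small as desired. The gain from estimating the propensity score thus extends to the censoring score.

## 5 Block-based inference

With $q(s,\beta)=e^\beta s^{\exp\beta}/(s+e^\beta s^{\exp\beta})$, equation (3) becomes
$$
g_\omega(t)=I(t\le\tau)[\omega-q\{S_0(t),\beta_0\}]-e^{\beta_0\omega}\int_{S_0(t\wedge\tau)}^1\{\omega-q(s,\beta_0)\}\frac{ds}{s}. \tag{5}
$$
Substitute $\widehat S_0$ and $\widehat\beta$ to obtain $\widehat g_\omega$, and let $\widehat H_i=(2M)^{-1}\sum_{\omega,m}\widehat g_\omega(T^{*(\omega)}_{i,m})$. Cut the list into consecutive blocks of $b$ units, discarding any remainder. Let $B_k$ be the sum of the column vectors $(\widehat H_i,\psi_{\bar\theta}(O_i))$ over block $k$, and put
$$
\widehat\Sigma=\frac1{2n}\sum_k(B_{k+1}-B_k)(B_{k+1}-B_k)^\top+\frac1{nb}\sum_kB_kB_k^\top
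=\begin{pmatrix}\widehat V_G&\widehat c^\top\\ \widehat c&\widehat{\mathcal I}\end{pmatrix}.
$$
With known scores, only the first coordinate is used. Let $\widehat A=-n^{-1}G_n'(\widehat\beta)$.

**Theorem 4.** *Suppose that $\alpha>0$, $b\to\infty$ and $b=O(\log n)$. In the setting of Theorem 2, $\widehat V_G/\widehat A^2\to V_1$ in probability. In the setting of Theorem 3, $(\widehat V_G-\widehat c^\top\widehat{\mathcal I}^{-1}\widehat c)/\widehat A^2\to V_2$ in probability.*

Both estimates are nonnegative because $\widehat\Sigma$ is positive semidefinite. Wang et al. (2019) report that their estimator of the corresponding asymptotic variance can be negative.

## 6 Discussion and future studies

A fixed number of matches can correct for confounding and dependent censoring together, at a cost in variance that is known exactly. The exact law is specific to the two-sided rule of Section 3, and we do not claim it for replacement by Euclidean nearest neighbors. Our efficiency benchmark exploits neither model (1) nor covariates omitted from $Z$. When censoring is marginally independent, PSM remains valid and weights follow-up time differently, and we do not claim that either estimator dominates.

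Assumption 3 permits at most three scores, and Theorem 3 uses a rounded parametric first step. Finite-sample performance and time-dependent scores remain to be studied.

# APPENDIX

## A Conventions and lemmas

Unless stated otherwise, we condition on the scores, so that the sorted units are independent. The symbol $\lesssim$ hides constants that depend only on $M$, $d$, the constants in the assumptions, and the bounds and variations of the functions being averaged. The constant $\rho<1$ may increase from line to line.

**The infinite list.** Extend the list to $\mathbb Z$ with independent artificial units, having score $Z_1$ on the left and $Z_n$ on the right. We run the tracks on this list. The comparison with the circular list follows Lemma 1.

**Treatment as censoring.** When studying arm $\omega$, give each unit of the other arm an independent censoring time uniform on $(-1,0)$. Start the track $(i,m)$, $m>0$, at time $-1$ with window $\{i,\dots,i+m-1\}$, and do the same by symmetry for $m<0$. No failure occurs before time 0, so rule 1 produces exactly the initial windows of Section 3. At time $-1$, every unit is the match of one track of each type.

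We omit $\omega$ when a single arm is involved. Unit $j$ now has independent event and censoring times, with continuous survival functions $S_j$ and $\pi_j$ on $[-1,\tau]$. Write $\Lambda_j=-\log S_j$, $\Gamma_j=-\log\pi_j$ and $d\mathcal M_j=dN_j-Y_j\,d\Lambda_j$, where $N_j$ and $Y_j$ refer to this arm. Its censoring process has compensator $\int Y_j\,d\Gamma_j$.

We define $L_j^m(t)$ for every outcome by treating $j$ as at risk. For $m>0$ it is a function of the units to the left of $j$ only, because matches move to the right and windows lie to their left. The case $m<0$ is symmetric.

**Increments.** Let $s_k=\|S_{k+1}-S_k\|_\infty$ and $\delta_k=\|\pi_{k+1}-\pi_k\|_v$, each maximized over the arms. They vanish unless $1\le k<n$. Put
$$
D_j=\sum_l\rho^{|l-j|}\delta_l,\qquad \mathcal B_n=1+\sum_{k,l}\rho^{|k-l|}s_k\delta_l .
$$
By positivity, the total variations of $\Gamma_j-\Gamma_k$ and $1/\pi_j-1/\pi_k$ on $[-1,\tau]$ are $\lesssim\|\pi_j-\pi_k\|_v$.

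**Locality.** Call a unit an *anchor* of its arm if it is at risk at $\tau$. Each unit is an anchor of a given arm with probability at least $\epsilon^2$. Let $R_i$ be the least $r$ such that both $[i-r,i-1]$ and $[i+1,i+r]$ contain at least $2M$ anchors of each arm under consideration. Then $P(R_i>r)\lesssim\rho^r$. Call an array $(\xi_i)$ *local* if $|\xi_i|\lesssim R_i$ and, for every $r$, $\xi_iI(R_i\le r)$ is a function of units $i-r,\dots,i+r$.

**Lemma 1.** *The tracks of unit $i$ stay within distance $R_i$ of $i$ and are determined by the units within that distance. The counts $L_i^m(t)$ are determined by the same units and are at most $R_i$. Every local array has the following properties.*

*(i) $|\operatorname{cov}(\xi_i,\xi_j)|\lesssim\rho^{|i-j|}$.*

*(ii) If $n^{-1}\sum_{i=1}^n E\xi_i^2\to0$, then $\operatorname{var}(\sum_{i=1}^n\xi_i)=o(n)$.*

*(iii) If $n^{-1}\operatorname{var}(\sum_{i=1}^n\xi_i)\to\sigma^2$, then $n^{-1/2}\sum_{i=1}^n(\xi_i-E\xi_i)\to\mathcal N(0,\sigma^2)$.*

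*Proof.* A window never skips or drops an anchor, and it has at most $M$ members. It therefore stays between the $M$th anchors on either side of its starting unit. A track matched to $j$ must start within $M$ anchors of $j$, so it involves only units within $2M$ anchors of $j$. This proves the first two assertions.

For (i), truncate both variables at a radius just below $|i-j|/2$, which makes them independent. For (ii), use the Cauchy–Schwarz inequality when $|i-j|\le r$ and (i) otherwise, and let $r\to\infty$.

For (iii), the array $\xi_iI(R_i\le r)$ is bounded and $2r$-dependent. The central limit theorem holds for such arrays along any subsequence on which the normalized variance converges (Orey, 1958). By the argument for (ii), the remainder has normalized variance tending to zero as $r\to\infty$, uniformly in $n$. ∎

The tracks of $i$ on the circular and infinite lists agree when $R_i<\min(i,n+1-i)$. The expected number of exceptions is bounded. The two versions of $\widehat S_\omega$ therefore differ by $O_p(n^{-1})$ uniformly.

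**Lemma 2.** *Under Assumptions 2 and 3, $n^{-1}\sum_k(s_k^2+\delta_k)\to0$ and $n^{-1/2}\mathcal B_n\to0$ almost surely. If $\alpha>0$, the convergence is uniform over all configurations of the scores.*

*Proof.* The spacings $x_k=u_{k+1}-u_k$ sum to at most 1. Hence $\sum_kx_k^p\le n^{\max(0,1-p)}$ for $p>0$. Also $s_k\lesssim x_k^{\alpha/d}$ and $\delta_k\lesssim x_k^{\gamma/d}$. This gives the first claim, except for $\sum s_k^2$ when $\alpha=0$.

In that case, $z\mapsto S_\omega(\cdot\mid z)$ is a bounded measurable map into the separable space $C[0,\tau]$. It can be approximated in mean square under the law of $Z$ by a Lipschitz map $f$. The triangle inequality and the strong law bound the contribution of arm $\omega$ to $\limsup n^{-1}\sum s_k^2$ by $6E\|S_\omega(\cdot\mid Z)-f(Z)\|_\infty^2$, which is arbitrarily small.

If $p=(\alpha+\gamma)/d>1/2$, use $s_k\delta_l\lesssim x_k^p+x_l^p$ to obtain $\mathcal B_n=o(n^{1/2})$. If $\gamma\ge d/2$, then $\sum\delta_l^2\lesssim1$, and the Cauchy–Schwarz inequality gives $\mathcal B_n\lesssim1+(\sum s_k^2)^{1/2}=o(n^{1/2})$. ∎

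## B Proof for Theorem 1

Tracks of opposite directions give counts that depend on disjoint sets of units. It suffices to treat $m>0$.

**Part (a).** At time $t$, let $j_1>j_2>\cdots$ be the units at risk to the left of $j$. The tracks at $j_1$ move to $j$ when one of $j_1,\dots,j_m$ is censored. The tracks at $j$ leave when one of $j_1,\dots,j_{m-1}$ is censored. Failures of other units do not change $L_j^m$. Thus $\ell_j=EL_j^m$ satisfies
$$
\ell_j(t)=1+\int_{-1}^t\left[mE\{L^m_{j_1}(s)\}-(m-1)\ell_j(s)\right]d\Gamma(s).
$$
The event $\{j_1=k\}$ depends on units $k,\dots,j-1$, and $L_k^m$ depends on earlier units. Hence $E\{L_{j_1}^m(s)\}=\sum_kP(j_1=k)\ell_k(s)$.

The choice $\ell_j=e^\Gamma=1/\pi$ solves these equations. The function $f=\sup_j|\ell_j-e^\Gamma|$ is bounded by Lemma 1 and satisfies $f(t)\le(2m-1)\int_{-1}^tf\,d\Gamma$. Gronwall's inequality gives $f=0$.

**Part (b).** We reverse time, as in the construction of coalescent point processes (Popovic, 2004). For $s\le t$, let $\mathcal G_s$ record the ordered list of units left of $j$ that are at risk at $s$, together with their histories on $[s,t)$. Their original labels are not recorded. A *gap* is the string of departed units between two consecutive members of this list, with $j$ appended at its right end.

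Put $y=S\pi$. Given $\mathcal G_s$, the gaps are independent. Each consists of a geometric number of independent units conditioned on leaving before $s$. For $s'<s$, a gap contains no unit at risk at $s'$ with probability $y(s)/y(s')$. Its latest exit is a censoring in $ds'$ with probability
$$
y(s)\sum_{k,l\ge0}\{1-y(s')\}^{k+l}\,y(s')\,d\Gamma(s')=\frac{y(s)}{y(s')}\,d\Gamma(s').
$$
In reversed time, therefore, each gap receives censored units at rate $d\Gamma$. Likewise it receives failed units at rate $d\Lambda$. No two insertions coincide.

Call a unit $x$ at risk at $s$ an *$m$-ancestor* if a track of type $m$ matched to $x$ at time $s$ would be running and matched to $j$ at time $t$. The set of ancestors is $\mathcal G_s$-measurable. It is $\{j\}$ at $s=t$, and it has $L_j^m(t)$ members at $s=-1$.

Consider the effect of one insertion on an ancestor $x$, whose window is the $m$ units ending at $x$. Let $x^-$ be the predecessor of $x$ after the insertion.

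- If a censored unit is inserted between two members of the window, $x$ is replaced by $x^-$.
- If a censored unit is inserted in the gap immediately to the left of the window, $x$ is replaced by the pair $x^-,x$.
- Any other insertion, including that of any failed unit, leaves $x$ unchanged.

Distinct ancestors have disjoint replacements, because the forward motion is deterministic. So the number of $m$-ancestors increases by one exactly when a censored unit enters the $m$th gap to the left of an $m$-ancestor.

These gaps are distinct for different ancestors of one type. We claim that they are also distinct across types. Let $m<m'$, and suppose that in forward time a type $m$ match $x$ is strictly left of a type $m'$ match $x'$. The first can reach the second only when they are adjacent in the risk set. The window at $x'$ then contains the window at $x$, so both move. The strict order thus persists while both tracks run. It follows that every $m'$-ancestor is at or to the left of every $m$-ancestor. The $m'$th gap to the left of the former is then strictly left of the $m$th gap to the left of the latter, which proves the claim.

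The numbers of ancestors are therefore counting processes without common jumps, each with intensity equal to its current value times $d\Gamma$. They are finite by Lemma 1. These intensities determine the joint law, which is that of independent Yule processes. At total time $\Gamma(t)$ each is geometric with parameter $e^{-\Gamma(t)}=\pi(t)$. ∎

The next lemma transfers Theorem 1 to a slowly varying list.

**Lemma 3.** *For every $m$, $\sup_t|EL_j^m(t)-1/\pi_j(t)|\lesssim D_j$. If $n^{-1}\sum_k(s_k+\delta_k)\to0$, then*
$$
\frac1n\sum_{j=1}^n\sup_t\left|E\bar L_j(t)^2-\frac1{\pi_j(t)^2}-\frac{1-\pi_j(t)}{2M\pi_j(t)^2}\right|\to0 .
$$

*Proof.* Replace the censoring laws of the other units by that of $j$, one at a time. Let $R_j^{(k)}$ be the radius computed without counting $k$ as an anchor. It is independent of unit $k$, has exponential tails, and bounds $L_j^m$. The count can depend on unit $k$ only if $R^{(k)}_j\ge|k-j|$. By maximal coupling, the replacement at $k$ changes the mean by at most
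$$
\|\pi_k-\pi_j\|_v\,E\{R_j^{(k)}I(R_j^{(k)}\ge|k-j|)\}.
$$
The sum over $k$ is $\lesssim D_j$, and locality justifies passing to infinitely many replacements. The proof of Theorem 1(a), valid on all of $[-1,\tau]$, now gives the first claim.

For the second, truncate $\bar L_j(t)^2$ to $\{R_j\le r\}$, which changes its mean by $\lesssim\rho^r$. The truncated variable is bounded by $r^2$. It depends only on the relative order of $t$, $\tau$ and the event and censoring times of $2r$ units. As a function of any one of these times, its variation is bounded by a constant depending on $r$.

Integration by parts shows that giving all $2r$ units the laws of $j$ changes the mean by at most a constant, depending on $r$, times $\sum_{|k-j|\le r}(s_k+\delta_k)$. Apply Theorem 1(b), average over $j$, and let $n\to\infty$ and then $r\to\infty$. ∎

## C Proof of asymptotic unbiasedness

Fix an arm and a function $g$ of bounded variation that is constant on $(\tau,\infty]$. Put $\mu_j(t)=E\{g(T_j)\mid T_j>t\}$, where $T_j$ is the potential event time of unit $j$ in this arm. Then $d\mu_j=(\mu_j-g)\,d\Lambda_j$ and $\mu_j(\tau)=g(\infty)$. Integration by parts gives $\|\mu_{k+1}-\mu_k\|_\infty\lesssim s_k$.

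Let $j(t)$ be the match of a running track just before $t$. Summing over the intervals on which the match is constant gives
$$
g(T^*)=\mu_{j(-1)}(0)+\sum_j\int I\{j(t)=j\}(g-\mu_j)\,d\mathcal M_j+\sum_{\text{moves }j\to j'\text{ at }t}\{\mu_{j'}(t)-\mu_j(t)\}. \tag{6}
$$
Let $H_i$ and $J_i$ be the averages of the left side and of the last sum over the $2M$ tracks of unit $i$. Let $\eta_j=\int\bar L_j(g-\mu_j)\,d\mathcal M_j$. All three arrays are local. Each match moves in one direction, so $|J_i|\lesssim\sum_{|l-i|\le R_i}s_l$ and
$$
(EJ_i^2)^{1/2}\lesssim\sum_l\rho^{|l-i|}s_l. \tag{7}
$$
Summing (6) gives
$$
\sum_{i=1}^nH_i=\sum_{i=1}^n\{\mu_i(0)+\eta_i+J_i\}+e_n,\qquad Ee_n^2\lesssim1. \tag{8}
$$
To bound $e_n$, note that shifting the starting matches affects $O(M)$ bounded terms. The remaining terms involve a starting unit $i$ and a match $j$ with exactly one of them in $[1,n]$. Each has $L^2$ norm $\lesssim\rho^{|i-j|}$.

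**Lemma 4.** $\left|\sum_{i=1}^n\{EH_i-\mu_i(0)\}\right|\lesssim\mathcal B_n$.

*Proof.* We have $E\eta_i=0$. By (7) and (8), it suffices to bound $E\sum_{i\in\mathbb Z}J_i$, and this sum converges absolutely.

For $j<j'$, let $\mathcal A_{jj'}(t)$ be the event that $j$ and $j'$ are consecutive units at risk. It depends on units $j,\dots,j'$ and has probability $\lesssim\rho^{j'-j}$. Let $\mathcal W_j^m(t)$ be the type $m$ window whose match is $j$, and define the measure
$$
\nu_j^m(dt)=\sum_kE\left[L_j^m(t)I\{k\in\mathcal W_j^m(t)\}\right]d\Gamma_k(t).
$$
For $m>0$, the pairs $(L_j^m,\mathcal W_j^m)$ and $(L_{j'}^{-m},\mathcal W_{j'}^{-m})$ depend on units outside $[j,j']$, so they are independent of $\mathcal A_{jj'}$. Compensating the censoring processes gives
$$
E\sum_{i\in\mathbb Z}J_i=\frac1{2M}\sum_{m=1}^M\sum_{j<j'}\int_{-1}^\tau(\mu_{j'}-\mu_j)\,P(\mathcal A_{jj'})\,d(\nu_j^m-\nu_{j'}^{-m}). \tag{9}
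$$

In $\nu_j^m$, replacing every $\Gamma_k$ by $\Gamma_j$ costs $\lesssim D_j$ in total variation, because the $k$th expectation is $\lesssim\rho^{|k-j|}$. The result is $m\,EL_j^m\,d\Gamma_j$. By Lemma 3, this is within a multiple of $D_j$ of $m\,d(1/\pi_j)$. The same argument applies to $\nu_{j'}^{-m}$.

The two opposite flows in (9) therefore cancel up to total variation $\lesssim D_j+D_{j'}+\sum_{j\le l<j'}\delta_l$. Hence (9) is bounded by a multiple of
$$
\sum_{j<j'}\rho^{j'-j}\Big(\sum_{j\le k<j'}s_k\Big)\Big(D_j+D_{j'}+\sum_{j\le l<j'}\delta_l\Big)\lesssim\mathcal B_n .\qquad∎
$$

## D Proof for Theorem 2

From now on $H_i=(2M)^{-1}\sum_{\omega,m}g_\omega(T_{i,m}^{*(\omega)})$ includes both arms.

**Proposition 1.** *Let $g_0,g_1$ be any functions of bounded variation that are constant on $(\tau,\infty]$, and define $\mu$, $\varphi$ and $V_G$ from them as in Section 4.2. Let $\psi(O)$ be a bounded vector. Under Assumptions 1–3, unconditionally,*
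$$
n^{-1/2}\sum_{i=1}^n\begin{pmatrix}H_i-E\mu(Z)\\ \psi(O_i)-E\psi\end{pmatrix}\to
\mathcal N\left\{0,\begin{pmatrix}V_G&\operatorname{cov}(\varphi,\psi)\\ \operatorname{cov}(\psi,\varphi)&\operatorname{var}\psi\end{pmatrix}\right\}.
$$
*The law of the data and the scores may vary with $n$, provided that the assumptions hold with common constants and $\alpha>0$, and that the displayed matrix converges.*

*Proof.* By (7) and Lemmas 1(ii) and 2, $\sum J_i$ has conditional variance $o(n)$. Together with (8) and Lemmas 2 and 4, this gives
$$
\sum_iH_i=\sum_i\{\mu(Z_i)+\eta_{0,i}+\eta_{1,i}\}+r_n,\qquad E(r_n^2\mid Z_1,\dots,Z_n)=o(n). \tag{10}
$$

Use the filtration generated by the scores, treatments, artificial censoring times and observed histories. The martingales $\mathcal M_{\omega,j}$ are orthogonal and the counts are predictable, so the $\eta_{\omega,j}$ are conditionally uncorrelated. Since $\bar L_j$ is independent of unit $j$,
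$$
\operatorname{var}(\eta_j)=\int_0^\tau E(\bar L_j^2)\,\pi_j\,(g-\mu_j)^2\,dF_j .
$$
By Lemma 3, $E(\bar L_j^2)\pi_j$ may be replaced by $(2M+1)/(2M\pi_j)-1/(2M)$ when averaging over $j$.

Given all other units, $\eta_j$ has mean zero. It is thus uncorrelated with $\psi(O_k)$ for $k\ne j$. In its covariance with $\psi(O_j)$, independence lets us replace $\bar L_j$ by its mean. Lemma 3 then lets us replace the mean by $1/\pi_j$, with error $\lesssim D_j$.

The law of large numbers now identifies the limit of the normalized conditional covariance of $\sum_i(\eta_{0,i}+\eta_{1,i},\psi(O_i))$. It is the displayed matrix minus the covariance of $(\mu(Z),E(\psi\mid Z))$. Lemma 1(iii), applied to linear combinations, gives conditional normality. The sum of the conditional means obeys the ordinary central limit theorem. Conditioning in the characteristic function combines the two limits. When $\alpha>0$, every bound used is uniform, which proves the last assertion. ∎

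**A uniform bound.** We next show that, uniformly over intervals $\mathcal J\subset[0,\tau]$ and with probability tending to one,
$$
|\widehat F_\omega(\mathcal J)-F_\omega(\mathcal J)|\lesssim n^{-1/2}F_\omega(\mathcal J)^{1/2}\log n+o_p(n^{-1/2}). \tag{11}
$$
Write $n\widehat F_\omega(\mathcal J)=\sum\xi_i$, where $\xi_i\in[0,1]$ is the fraction of the arm $\omega$ tracks of $i$ that stop in $\mathcal J$. Choose $r=O(\log n)$ with $P(\max_{1\le i\le n}R_i>r)\le n^{-3}$. The variables $\xi_iI(R_i\le r)$ split into $2r+1$ families, each consisting of independent variables.

Let $v$ be the sum of their conditional means. Apply Bernstein's inequality to each family and then the Cauchy–Schwarz inequality. The total deviation from $v$ is $\lesssim v^{1/2}\log n+\log^2n$, except with probability $O(n^{-3})$. By Lemma 4, $v$ is within a multiple of $\mathcal B_n$ of $\sum_iF_\omega(\mathcal J\mid Z_i)$. Bernstein's inequality, applied unconditionally, places this sum within a multiple of $\{nF_\omega(\mathcal J)\log n\}^{1/2}+\log n$ of $nF_\omega(\mathcal J)$, with the same exceptional probability.

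Take a union bound over intervals with endpoints in a grid that divides $[0,\tau]$ into $n$ cells of equal $F_\omega$-mass. Monotonicity extends the bound to all intervals, and Lemma 2 gives (11). In particular, $\|\widehat S_\omega-S_\omega\|_\infty=O_p(n^{-1/2}\log n)$.

**Linearization.** Put $\mathcal D_\omega(t)=\widehat F_\omega(t)-\int_0^t\widehat S_\omega(u-)e^{\beta_0\omega}d\Lambda_0(u)$ and $\widehat Q=\widehat Q(\beta_0,\cdot)$. Since $\sum_\omega(\omega-\widehat Q)e^{\beta_0\omega}\widehat S_\omega(t-)=0$,
$$
n^{-1}G_n(\beta_0)=\sum_\omega\int_0^\tau(\omega-\widehat Q)\,d\mathcal D_\omega
=n^{-1}\sum_iH_i-\sum_\omega\int_0^\tau(\widehat Q-Q)\,d\mathcal D_\omega,
$$
with $g_\omega$ given by (3).

Divide $[0,\tau]$ into $\lceil n^{1/3}\rceil$ intervals of equal $(F_0+F_1)$-mass. By Taylor's formula, $\widehat Q-Q$ is a linear combination of the errors $\widehat S_\omega(t-)-S_\omega(t)$, up to $O_p(n^{-1}\log^2n)$. The coefficients are smooth functions of $(S_0,S_1)$. By (11), the oscillation of $\widehat Q-Q$ on each interval is $o_p(n^{-1/2})$, uniformly.

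Each $\mathcal D_\omega$ has bounded total variation and supremum norm $O_p(n^{-1/2}\log n)$. Replacing $\widehat Q-Q$ by one of its values on each interval therefore gives
$$
\int_0^\tau(\widehat Q-Q)\,d\mathcal D_\omega=o_p(n^{-1/2})+O_p(n^{1/3}\cdot n^{-1}\log^2n)=o_p(n^{-1/2}).
$$

Model (1) gives $E\mu(Z)=0$, so $n^{-1}G_n(\beta_0)=O_p(n^{-1/2})$. The derivative
$$
-n^{-1}G_n'(\beta)=\int_0^\tau\widehat Q(\beta,t)\{1-\widehat Q(\beta,t)\}\,d(\widehat F_0+\widehat F_1)(t)
$$
is nonnegative and uniformly Lipschitz in $\beta$, and it converges to $A>0$ at $\beta_0$. With probability tending to one, (2) thus has a unique root, and
$$
n^{1/2}(\widehat\beta-\beta_0)=A^{-1}n^{-1/2}\sum_iH_i+o_p(1). \tag{12}
$$
Proposition 1 completes the proof. The argument for (12) also covers the sequences of laws allowed in that proposition. ∎

## E Proof for Theorem 3

We use the contiguity argument of Andreou and Werker (2012) and Abadie and Imbens (2016). Let $\widehat\beta(\theta)$ be the estimator that matches on $Z_\theta$, and put
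$$
\Psi_n=n^{-1/2}\sum_i\psi_{\theta_0}(O_i),\qquad
\Xi_n(\theta)=n^{1/2}\{\widehat\beta(\theta)-\beta_0\}-A^{-1}c^\top n^{1/2}(\widehat\theta-\theta).
$$
Take a deterministic sequence $\theta_n$ with $n^{1/2}(\theta_n-\theta_0)\to v$. The quantities $\beta_0$, $A$ and $g_\omega$ do not depend on $\theta$. Differentiability in quadratic mean and boundedness give $n^{1/2}E_{\theta_n}\psi_{\theta_0}\to\mathcal Iv$. By Proposition 1 and (12), under $P^{\theta_n}$,
$$
\begin{pmatrix}An^{1/2}\{\widehat\beta(\theta_n)-\beta_0\}\\ \Psi_n-\mathcal Iv\end{pmatrix}\to
\mathcal N\left\{0,\begin{pmatrix}V_G&c^\top\\ c&\mathcal I\end{pmatrix}\right\}.
$$
Contiguity gives $n^{1/2}(\widehat\theta-\theta_n)=\mathcal I^{-1}(\Psi_n-\mathcal Iv)+o_p(1)$. Thus $\Xi_n(\theta_n)$ is asymptotically $\mathcal N(0,V_2)$ and independent of $\Psi_n$.

The sample log likelihood ratio of $P^{\theta_0}$ to $P^{\theta_n}$ is $-v^\top\Psi_n+v^\top\mathcal Iv/2+o_p(1)$. By Le Cam's third lemma, changing the measure shifts each limiting mean by its covariance with this ratio and leaves the covariance matrix unchanged. Under $P^{\theta_0}$, therefore, $\Xi_n(\theta_n)$ and $n^{1/2}(\widehat\theta-\theta_0)$ have independent limits $\mathcal N(0,V_2)$ and $\mathcal N(0,\mathcal I^{-1})$.

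Every subsequence has a further subsequence along which the rounding grid, centered at $\theta_0$ and multiplied by $n^{1/2}$, converges. Apply the preceding conclusion to each grid point. For bounded continuous $f$,
$$
E\left[f\{\Xi_n(\theta_n)\}I(\bar\theta=\theta_n)\right]-P(\bar\theta=\theta_n)\,Ef\{\mathcal N(0,V_2)\}\to0,
$$
because cell boundaries have limiting probability zero. By tightness, finitely many cells carry all but an arbitrarily small probability. Summing over them gives $\Xi_n(\bar\theta)\to\mathcal N(0,V_2)$. Finally, each coordinate of $n^{1/2}(\widehat\theta-\bar\theta)$ is at most $a/2$ in absolute value. ∎

## F Proof for Theorem 4

It suffices to work with known scores, or with $Z_{\theta_n}$ and $\psi=\psi_{\theta_n}$ under $P^{\theta_n}$. Contiguity and the reduction to finitely many cells in Appendix E then cover $\bar\theta$. Appendix D shows that $\widehat A\to A$.

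By (5), (11) and (12), $\sup_t|\widehat g_\omega(t)-g_\omega(t)|=O_p(n^{-1/2}\log n)$. Computing $\widehat\Sigma$ from the bounded local array $\zeta_i=(H_i,\psi(O_i))$ on the infinite list therefore changes it by $O_p(bn^{-1/2}\log n)$.

Condition on the scores. We have $E(\psi\mid X)=0$, because the law of $X$ does not depend on $\theta$. By (6) and (7), $E\zeta_i$ is within a multiple of $\sum_l\rho^{|l-i|}s_l$ of $(\mu(Z_i),0)$. Hence
$$
\frac1n\sum_k|EB_{k+1}-EB_k|^2\lesssim\frac{b^3}n\sum_ls_l^2\lesssim b^3n^{-\min(1,2\alpha/d)}\to0 .
$$
By Lemma 1(i), the covariances between distinct blocks have total absolute value $O(n/b)$. The first sum in $\widehat\Sigma$ thus has conditional mean $n^{-1}\operatorname{var}(\sum\zeta_i)+o(1)$. By (10) and the proof of Proposition 1, this converges to the matrix of that proposition with $\operatorname{var}\{\mu(Z)\}$ subtracted from its first entry.

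Since $\operatorname{var}(B_k)=O(b)$, the same bound on the increments of $E\zeta_i$ shows that the second sum has conditional mean $n^{-1}\sum_i(E\zeta_i)(E\zeta_i)^\top+o(1)$. Its limit has first entry $E\{\mu(Z)^2\}=\operatorname{var}\{\mu(Z)\}$ and zeros elsewhere.

Finally, truncate at radius $O(\log n)$ as in Appendix D. This changes $\widehat\Sigma$, which is $O(b)$, only with probability $O(n^{-3})$. It leaves a sum of $O(n/b)$ terms of size $O(b^2/n)$, each independent of all but $O(\log n)$ others. The conditional variance of each entry is then $O(b^3n^{-1}\log n)\to0$. Hence $(\widehat V_G,\widehat c,\widehat{\mathcal I})\to(V_G,c,\mathcal I)$ in probability. ∎
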